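\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts,fullpage}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The strong law of large numbers from polynomial lags: a trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $h$ be an integer polynomial of degree at least two, with positive leading coefficient and with a root modulo every integer. We prove the strong law of large numbers for centered sequences with bounded variances whose covariances decay like a power, in absolute value, at the lags $h(n)$. Nothing is assumed at the other lags. Up to the value of $c$, the optimal almost sure rate is $e^{-cL(N)}$, where $L(N)$ is one of $\log N$, $(\log N)^{2/3}$ and $\sqrt{\log N\log\log N}$. All three occur, and an explicit criterion on $h$ decides between them. The proof determines the van der Corput function of every such polynomial, up to the constant in the exponent.
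\end{abstract}

\maketitle

\section{Introduction and main theorems}

Consider real random variables $X_1,X_2,\ldots$ with mean zero and finite variance, and put $A_N=(X_1+\cdots+X_N)/N$. Fix $h\in\Z[x]$ of degree $d\ge2$ with positive leading coefficient, and let $H$ be the set of positive integers of the form $h(n)$, $n\in\mathbb{N}$. We ask how fast $A_N$ must tend to zero if covariances are controlled only at the lags in $H$. If some $q$ divides no value of $h$, then $A_N$ need not tend to zero, as one sees by periodically repeating $q$ independent Gaussians. We therefore assume that $h$ is \emph{intersective}, i.e., has a root modulo every positive integer.

The answer depends on two subsets of $\F_p^\times$, for large primes $p$. If $z\in\F_p$ is a root of $h$, write $h(z+x)=h_zx^{m_z}+O(x^{m_z+1})$ with $h_z\in\F_p^\times$. Set
\[
V_p=h(\F_p)\setminus\{0\}\ ,\qquad
U_p=\{h_zx^{m_z}\ |\ z\in\F_p,\ h(z)=0,\ x\in\F_p^\times\}\ .
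\]
Call a set \emph{skew} if it is disjoint from its negative, and define
\[
L(N)=\left\{
\begin{array}{cll}
\log N & {\rm (a)} & \text{if $U_p$ is skew for only finitely many $p$,}\\
(\log N)^{2/3} & {\rm (b)} & \text{if $U_p$ is skew for infinitely many $p$, and $V_p$ for finitely many,}\\
\sqrt{\log N\log\log N} & {\rm (c)} & \text{if $V_p$ is skew for infinitely many $p$.}
\end{array}\right.
\]
By Lemma \ref{primesLem} below, exactly one of these cases holds. Our main result is the following.

\begin{Theorem}\label{mainThm}
Let $h$ be intersective, of degree $d\ge 2$, with positive leading coefficient.

{\rm (i)} Suppose that, for some $\gamma,K>0$,
\[
|\E X_mX_n|\le\frac{K}{(1+|m-n|)^\gamma}\qquad\text{whenever}\quad|m-n|\in H\cup\{0\}\ .
\]
Then almost surely $|A_N|=O(e^{-cL(N)})$, where $c>0$ depends only on $h$ and $\gamma$.

{\rm (ii)} There exist $C>0$ and a centered stationary Gaussian sequence, with $\E X_mX_n=0$ whenever $|m-n|\in H$, such that almost surely $|A_N|\ge e^{-CL(N)}$ for all large powers of two $N$.
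\end{Theorem}

For instance, $x^2-1$ and $x^3$ fall under (a), $x^4+x^2$ falls under (b), and $x^2$ and $x^{10}-5x^6+5x^2$ fall under (c).

Our starting point is the note of Abdesselam~\cite{Abdesselam}, who added a power rate of convergence to a strong law of Lyons~\cite{Lyons}. Their hypothesis bears on all lags, whereas ours bears on about $N^{1/d}$ of the first $N$. Theirs is only an upper bound on $\E X_mX_n$. Here the absolute value cannot be dropped: we give at the end a bounded sequence, with nonpositive covariances at all square lags, which violates the strong law.

Theorem \ref{mainThm} rests on the solution of an extremal problem. Let $\mathcal{T}_N$ be the set of nonnegative cosine polynomials
\[
T(\theta)=a_0+\sum_{l\in H,\ l\le N}a_l\cos(2\pi l\theta)\qquad\text{with}\quad T(0)=1\ .
\]
The \emph{van der Corput function} $\delta(N)$ of $H$ is the infimum of $a_0$ over $\mathcal{T}_N$.

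\begin{Theorem}\label{vdcThm}
For $h$ as in Theorem \ref{mainThm}, there are $c,C>0$ such that, for all large $N$,
\[
e^{-CL(N)}\le\delta(N)\le e^{-cL(N)}\ .
\]
\end{Theorem}

That $\delta(N)\to0$ goes back to Kamae and Mend\`es France~\cite{KamaeM}, and the problem of estimating $\delta$ to Ruzsa~\cite{Ruzsa} and Montgomery~\cite{Montgomery}. For $h=x^2$, Slijep\v{c}evi\'c~\cite{Slijepcevic} obtained $O((\log N)^{-1/3})$, and both bounds in Theorem \ref{vdcThm} were recently proved by Fan and Lott~\cite{FanL}. For $h=x^3$, the power saving is due to Fan, Lott, Magyar, Matolcsi and Ruzsa~\cite{FanLMMR}. The main points of Theorem \ref{vdcThm} are that there is a third rate between those of squares and cubes, and that there is no fourth. By contrast, sets of integers with no difference in $H$ obey a power saving density bound for every intersective $h$, according to~\cite{OpenAI}.

The absence of a fourth case comes from the following algebraic fact.

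\begin{Theorem}\label{algThm}
Let $f\in\F_p[X]$ be nonconstant, with $p>2\deg f$, and suppose $f$ has a root in $\F_p$. If $f(X)+f(Y)$ has no absolutely irreducible factor in $\F_p[X,Y]$, then $f(\F_p)\cap-f(\F_p)=\{0\}$.
\end{Theorem}

The root is needed. For $f=X^4-8X^2+8$ one has $f(X)+f(Y)=(X^2+Y^2-4)^2-2X^2Y^2$, which has no such factor when $2$ is a nonresidue, and yet $f(0)=-f(2)=8$.

The proofs have four ingredients. Theorem \ref{algThm} uses the structure of Schur rings over cyclic groups, whose relevance to the monodromy of polynomials is known from~\cite{PakovichM}. The upper bounds in Theorem \ref{vdcThm} use a truncated product of $p$-adic weights, a format also found in~\cite{FanLMMR}. Our weights come from points of the curve $h(x)+h(y)=0$. The lower bounds follow from Harnack's inequality, applied to a holomorphic family of covariances. Finally, we pass from variances to almost sure rates by the dyadic block method of~\cite{Abdesselam}.

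We write $e(x)=e^{2\pi ix}$. The positive constants $c,C$ and the implied constants may depend on $h$ and $\gamma$, and may change from line to line.

\section{Proof of Theorem \ref{algThm}}

Let $\K$ be an algebraic closure of $\F_p$. Call $f\in\F_p[X]$ \emph{anisotropic} if $f(X)+f(Y)$ has no absolutely irreducible factor over $\F_p$. If an anisotropic $f$ decomposes over $\F_p$ as $f_1\circ f_2$, with $f_1$ an odd polynomial, then $f_2$ is anisotropic. Indeed, $f_2(X)+f_2(Y)$ divides $f(X)+f(Y)$.

The Dickson polynomials are defined by $D_s(z+a/z,a)=z^s+(a/z)^s$. They are monic, they are odd for odd $s$, and
\[
D_s(X,0)=X^s\ ,\qquad D_{rs}(X,a)=D_r(D_s(X,a),a^s)\ ,\qquad D_s'(2\alpha,\alpha^2)=s^2\alpha^{s-1}\ .
\]
For $s<p$, each critical value $\beta$ of $D_s(\cdot,a)$ satisfies $\beta^2=4a^s$. If $a\in\F_p^\times$ and $\gcd(s,p^2-1)=1$, then $D_s(\cdot,a)$ permutes $\F_p$~\cite[Theorem 7.16]{LidlN}. Finally, suppose $f\in\F_p[X]$ equals $D_s(g,a)=g^s-sag^{s-2}+\cdots$, with $2\le s<p$, $a\in\K$ and $g\in\K[X]$ monic and nonconstant. Then $g$ is the polynomial part of $f^{1/s}\in\F_p((1/X))$, so $g$ and $a$ are defined over $\F_p$.

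\begin{Lemma}\label{groupLem}
Let $G$ be a group of permutations of $\Z/n$, $n\ge2$, containing the translations. Let $\mathcal{O}$ be the orbit of $1$ under the stabilizer of $0$. There is a divisor $m$ of $n$ with the following two properties. The group $G$ permutes the classes modulo $m$ by affine maps $j\mapsto\lambda j+\mu$. If $\mathcal{A}$ is the group of the $\lambda$'s which occur, then $b\mathcal{O}=\mathcal{O}$ for every unit $b$ whose class modulo $m$ is in $\mathcal{A}$.
\end{Lemma}

\noindent{\bf Proof:}
Let $R=\{r\ |\ \mathcal{O}+r=\mathcal{O}\}$ be the radical of $\mathcal{O}$. Two points are congruent modulo $R$ exactly when they have the same out-neighbors in the $G$-invariant digraph which joins $j$ to $j+\mathcal{O}$. Thus $G$ acts on the quotient by $R$, and we may assume $R=0$.

The orbits of the stabilizer of $0$ are the basic sets of a Schur ring, on which $G$ acts by automorphisms. We use the structure theorem of Leung and Man~\cite{LeungM}, in the form given by Evdokimov and Ponomarenko~\cite{EvdokimovP}: if the basic set of a generator has trivial radical, then a Schur ring over a cyclic group is the tensor product of a normal Schur ring and of Schur rings of rank two. Here normal means that the translations form a normal subgroup of the automorphism group. Hence $\Z/n=\Z/m\times\prod_i\Z/n_i$, the group $G$ acts factor by factor, its action on $\Z/m$ is affine, and $\mathcal{O}=\mathcal{A}\times\prod_i(\Z/n_i\setminus\{0\})$. \qed

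\begin{Lemma}\label{DicksonLem}
If $f$ is monic, nonconstant and anisotropic, and $p>2\deg f$, then $f=D_s(g,a)$ with $s\ge2$ and $g$ monic. Moreover, one can arrange that $p\not\equiv1\pmod{2s}$ if $a=0$, and $p\not\equiv\pm1\pmod{2s}$ if $a\ne0$.
\end{Lemma}

\noindent{\bf Proof:}
Let $n=2\deg f$, and let $\zeta\in\K$ have order $n$. There is a series $x(u)\in u+\F_p[[1/u]]$ with $f(x(u))=u^{n/2}$. Put $t=u^n$. The roots of $f(X)^2-t$ are the $x_j=x(\zeta^ju)$, $j\in\Z/n$. Their Galois group $G$ over $\K(t)$ contains the translations, and $f(x_0)+f(x_1)=0$. The minimal polynomial $\prod_{j\in\mathcal{O}}(Y-x_j)$ of $x_1$ over $\K(x_0)$ thus gives an absolutely irreducible factor of $f(X)+f(Y)$. The Frobenius map, acting on coefficients, sends $x_j$ to $x_{pj}$. Since $f$ is anisotropic, $p\mathcal{O}\ne\mathcal{O}$. In the notation of Lemma \ref{groupLem}, we get $p\notin\mathcal{A}$, and in particular $m\ge3$.

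For $j\in\Z/m$, let $y_j=\epsilon\prod_{i\equiv j\,(m)}x_i$. Then $y_0$ is a Laurent series in $1/v$, where $v=u^{n/m}$, and we choose the constant $\epsilon$ so that $y_0=v+O(1)$. Since $y_0$ is integral over $\K[t]$ and fixed by the stabilizer of $0$, it is a monic polynomial in $x_0$. With $\omega=\zeta^{n/m}$, let
\[
w_b=\frac1m\sum_{j\in\Z/m}\omega^{-jb}y_j\ ,\qquad b\in\Z/m\ .
\]
This is the part of $y_0$ whose exponents in $v$ are congruent to $b$. Its degree in $v$ is $1$ for $b=1$, at most $0$ for $b=0$, at most $-1$ for $b=-1$, and at most $-2$ otherwise.

An element of $G$ acting by $j\mapsto\lambda j+\mu$ sends $w_b$ to $\omega^{\mu b/\lambda}w_{b/\lambda}$. So if $w_b\neq0$, then $\prod_{\lambda\in\mathcal{A}}w_{\lambda b}^m$ is a nonzero polynomial in $t$, and has nonnegative degree. For $b\ne0$, this forces $b\in\mathcal{A}\subset\{1,-1\}$. Hence $y_0=w_0+w_1+w_{-1}$. By invariance, integrality and comparison of degrees, $w_0$ and $a_1=w_1w_{-1}$ are constants, and $w_1^m+w_{-1}^m=t+\beta$ with $\beta\in\K$. Also, $a_1\ne0$ if and only if $-1\in\mathcal{A}$. We have shown that
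\[
f^2=D_m(g_1,a_1)-\beta
\]
for a monic $g_1\in\K[X]$.

If $\rho$ is a root of odd multiplicity of $D_m(X,a_1)-\beta$, then $g_1-\rho$ is a square. Two nonconstant squares cannot differ by a nonzero constant, so there is at most one such root. As $m\ge3$, there is a multiple root, and $\beta^2=4a_1^m$. Define $s$ by $2s={\rm lcm}(2,m)$. There are three possibilities.

If $a_1=0$, then $f^2=g_1^m$, and $f$ is an $s$-th power.

If $a_1\ne0$ and $m$ is even, the value $\beta=2a_1^{m/2}$ would give the two simple roots $\pm2\sqrt{a_1}$. Thus $\beta=-2a_1^{m/2}$ and $f=D_s(g_1,a_1)$.

If $a_1\neq0$ and $m$ is odd, then $\beta=2\alpha^m$ with $\alpha^2=a_1$. The root $2\alpha$ is simple, so $g_1=g^2+2\alpha=D_2(g,-\alpha)$ with $g$ monic. This gives $f=D_s(g,-\alpha)$.

In each case the condition on $p$ follows from $p\notin\mathcal{A}$. \qed

\medskip
We now prove Theorem \ref{algThm} by induction on $\deg f$. We may take $f$ monic and apply Lemma \ref{DicksonLem}.

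Suppose first that $f=g^s$ with $p\not\equiv1\pmod{2s}$. Some prime $r$ divides $2s$ to a higher power than it divides $p-1$. If $r=2$, then $-1$ is not an $s$-th power, and we are done. If $r$ is odd, put $f_2=g^{s/r}$, which is anisotropic. The nonzero values of $\pm f_2$ lie in the subgroup of elements of order prime to $r$, where $x\mapsto x^r$ is injective. So $f(x)=-f(y)$ implies $f_2(x)=-f_2(y)$, and the induction hypothesis applies to $f_2$.

Suppose next that $f=D_S(g,a)$ with $a\ne0$, $g$ monic and $S\ge2$, and choose such a representation with $S$ maximal. If $S$ is even, let $r$ be the largest power of two dividing $S$. If $S$ is odd, let $r$ be a prime factor of $S$. We claim that
\begin{equation}\label{congEq}
p\not\equiv\pm1\pmod{2r}\ .
\end{equation}
Since $S/r$ is odd, $f_2=D_r(g,a)$ is anisotropic, and Lemma \ref{DicksonLem} gives $f_2=D_s(\tilde g,\tilde a)$. Counting multiplicities, at least $\frac12\deg f_2$ zeros of $f_2'$ satisfy $f_2^2=4a^r$, and at least $\frac12\deg f_2$ satisfy $f_2^2=4\tilde a^s$. Thus $\tilde a^s=a^r\ne0$.

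Write $g=z+a/z$ and $\tilde g=\tilde z+\tilde a/\tilde z$. We can choose $z^r=\tilde z^s$, as both are roots of the irreducible polynomial $Z^2-f_2Z+a^r$. Then $z$ and $\tilde z$ are units of the integral closure of $\K[X]$ in one quadratic extension of $\K(X)$. This extension has at most two places at infinity, so the units modulo constants form an infinite cyclic group. If $z=z_0^j$ for a unit $z_0$ and some $j\ge2$, then $f=D_{Sj}({\rm Tr}\,z_0,{\rm N}z_0)$. Multiplying $z_0$ by a $j$-th root of unity makes the trace monic, which contradicts maximality. So $z$ generates the group, $s$ divides $r$, and (\ref{congEq}) follows from Lemma \ref{DicksonLem}.

If $S$ were even, take a root $x\in\F_p$ of $f$ and write $g(x)=y+a/y$ with $y\in\F_{p^2}$. Then $\rho=y^2/a$ satisfies $\rho^S=-1$ and $\rho^p=\rho^{\pm1}$. Its order is a multiple of $2r$, which contradicts (\ref{congEq}). So $S$ is odd and $r$ is prime. Now $f=D_r(f_3,a^{S/r})$ with $f_3=D_{S/r}(g,a)$. The outer polynomial is odd and, by (\ref{congEq}), permutes $\F_p$. The induction hypothesis applies to $f_3$, and Theorem \ref{algThm} follows. \qed

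\medskip
We return to $h$. For large $p$, a root $z\in\F_p$ lifts to a root in $\Z_p$ of the same multiplicity, which we also call $z$. Let $v_p$ be the $p$-adic valuation. It follows that, for $l\in H$,
\begin{equation}\label{digitEq}
l/p^{v_p(l)}\bmod p\quad\text{lies in $V_p$ if $v_p(l)=0$, and in $U_p$ otherwise.}
\end{equation}

\begin{Lemma}\label{primesLem}
For large $p$, the set $V_p$ is skew if and only if $h$ is anisotropic modulo $p$, and in that case $U_p$ is skew. The set of primes with $V_p$ skew is finite or has positive natural density among the primes. The same holds for $U_p$.
\end{Lemma}

\noindent{\bf Proof:}
An absolutely irreducible factor of $h(X)+h(Y)$ over $\F_p$ has $p+O(\sqrt p)$ zeros, of which at most $d^2$ satisfy $h(x)=0$. Together with Theorem \ref{algThm}, this gives the equivalence.

If $U_p$ is not skew, then $h_z\alpha^m=-h_{z'}\alpha'^{m'}$ for roots $z,z'$ of multiplicities $m,m'$ and some $\alpha,\alpha'\in\F_p^\times$. We can then solve $h(x)=-h(y)=h_z\alpha^m\tau^{mm'}$ with $x,y\in\F_p[[\tau]]$. The minimal polynomial of $y$ over $\K(x)$ is Frobenius invariant, so $h$ is not anisotropic.

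For large $p$, the absolutely irreducible factors of $h(X)+h(Y)$ modulo $p$ are the reductions of those over $\overline{\mathbb{Q}}$. Likewise, the finitely many triples $(z,z',\lambda)$ with $h(z)=h(z')=0$ and $h_z\lambda^{\gcd(m_z,m_{z'})}=-h_{z'}$ are the reductions of those over $\overline{\mathbb{Q}}$. Skewness of $V_p$ means that Frobenius fixes no factor, and skewness of $U_p$ means that it fixes no triple. Chebotarev's theorem concludes the proof. \qed

\medskip
Let us check the two less obvious examples. For $h=x^4+x^2$ and $p\equiv3\pmod4$, the set $U_p$ consists of the nonzero squares and is skew. The projective quartic $h(X)+h(Y)=0$ has a single singular point, which is a node, so it is absolutely irreducible. This is case (b). For $h=x^{10}-5x^6+5x^2=D_5(x^2,1)$ and $p\equiv3\pmod{20}$, the odd polynomial $D_5(\cdot,1)$ permutes $\F_p$, so $V_p$ is skew. This is case (c).

\section{Proof of the upper bounds in Theorem \ref{vdcThm}}

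We prove slightly more: given $\gamma>0$, for all large $N$ there is $T\in\mathcal{T}_N$ with
\begin{equation}\label{upperEq}
a_0+\sum_{l\in H,\ l\le N}|a_l|\,l^{-\gamma}\le e^{-cL(N)}\ .
\end{equation}

We need two classical estimates. If $f\in\Z_p[x]$ has degree at most $d$, $f(0)=0$ and $f\not\equiv0\pmod p$, then for $t\ge1$
\begin{equation}\label{HuaEq}
\Big|p^{-t}\sum_{x\bmod p^t}e(f(x)/p^t)\Big|\le Cp^{-\max(1/2,\,t/(2d))}\ .
\end{equation}
The exponent $t/(2d)$ follows from Hua's bound~\cite[Theorem 7.1]{Vaughan}. The exponent $1/2$ is Weil's bound if $t=1$. If $t\ge2$, it holds because each class modulo $p$ on which $f'\not\equiv0$ contributes zero.

The second estimate is Bombieri's~\cite[Theorem 6]{Bombieri}. Let $\mathcal{C}$ be a curve over $\F_p$ of bounded degree, and let $F$ be a polynomial of bounded degree which is nonconstant on each absolutely irreducible component of $\mathcal{C}$. Then
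\begin{equation}\label{BombieriEq}
\Big|\sum_{x\in\mathcal{C}(\F_p)}e(F(x)/p)\Big|\le C\sqrt p\ .
\end{equation}

Put $\kappa=4d$, and write $\langle\cdot\rangle$ for the mean value of a periodic function on $\Z$.

\begin{Lemma}\label{localLem}
There exist $p_0$ and, for each prime $p$ and $j\ge0$, a function $\nu_{p,j}\ge0$ on $\Z$ with mean one and period $p^{\kappa j}$, such that $G_{p,j}(\xi)=\langle\nu_{p,j}\,e(\xi h)\rangle$ has the following properties. For $\xi=a/p^\mu$ in lowest terms, there is an integer $0\le J\le2\mu$ with
\begin{equation}\label{towerEq}
G_{p,j}(\xi)=1\quad(j\ge J)\ ,\qquad|G_{p,J-i}(\xi)|\le Cp^{-\max(1/2,\,i/\kappa)}\quad(1\le i\le J)\ .
\end{equation}
Suppose moreover that $p>p_0$ and $\mu\ge1$. In case {\rm (a)}, $J\ge2$ and $G_{p,j}(\xi)$ is real for all $j\ge1$. In case {\rm (b)}, $J=2$ and $G_{p,1}(\xi)$ is real if $\mu=1$, while $J\ge2$ and $G_{p,1}(\xi)=0$ if $\mu\ge2$.
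\end{Lemma}

\noindent{\bf Proof:}
In case (c), and for $p\le p_0$ in all cases, choose a root $z\in\Z_p$ of $h$. Use the \emph{plain sequence} $\nu_{p,j}=p^j{\bf 1}_{z+p^j\Z_p}$. Let $p^{e_j}$ be the content of the polynomial $h(z+p^jx)$. This polynomial has no constant term, so $e_j$ is strictly increasing. Let $J\le\mu$ be the least $j$ with $e_j\ge\mu$. Then $G_{p,J-i}(\xi)$ is a sum as in (\ref{HuaEq}) with $t\ge i$, which gives (\ref{towerEq}).

In cases (a) and (b), for $p>p_0$, Lemma \ref{primesLem} provides an absolutely irreducible component $\mathcal{C}$ of $h(x)+h(y)=0$ defined over $\F_p$. Choose $(x,y)$ uniformly among the $p+O(\sqrt p)$ points of $\mathcal{C}(\F_p)$ with $h'(x)h'(y)\ne0$. Then choose one of the two coordinates with equal probabilities. Let $\sigma_p$ be the density of the result, seen as a function of period $p$. For $\mu=1$, the mean $\langle\sigma_p\,e(\xi h)\rangle$ is real, and it is $O(p^{-1/2})$ by (\ref{BombieriEq}). For $\mu\ge2$ it vanishes, because $h'\not\equiv0$ on the support of $\sigma_p$.

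In case (b), insert $\sigma_p$ between the terms $j=0$ and $j=1$ of the plain sequence. For $\mu\ge1$ this increases $J$ by one.

In case (a), take $\nu_{p,0}=1$ and $\nu_{p,1}=\sigma_p$. Choose $z,z',m,m',\alpha,\alpha'$ as in the proof of Lemma \ref{primesLem}. For $j\ge1$, let $\nu_{p,j+1}$ be the average of the normalized indicator functions of
\[
\{z+p^{jm'}x\ |\ x\bmod p\in\alpha(\F_p^\times)^{m'}\}\quad\text{and}\quad\{z'+p^{jm}x\ |\ x\bmod p\in\alpha'(\F_p^\times)^{m}\}\ .
\]
On the first set, $h$ is $p^{jmm'}$ times a polynomial in $x$ congruent to $h_zx^m$ modulo $p$, and similarly on the second. So $G_{p,j+1}(\xi)$ equals $1$ if $\mu\le jmm'$, and $0$ if $\mu\ge jmm'+2$. If $\mu=jmm'+1$, it is the mean over $\F_p^\times$ of $\cos(2\pi ah_z\alpha^mx^{mm'}/p)$, which is $O(p^{-1/2})$. For $\mu\ge1$, take $J=1+\lceil\mu/(mm')\rceil$.

In both cases, the bound (\ref{towerEq}) for $G_{p,0}$ follows from (\ref{HuaEq}) and $J\le2\mu$. \qed

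\medskip
For $q=\prod p^{j_p}$, let $W_q=\prod_{p|q}(\nu_{p,j_p}-\nu_{p,j_p-1})$. This function has period $q^\kappa$ and is bounded by $q^\kappa$. Decompose a rational $\xi$ modulo $1$ as $\sum_p\xi_p$, where the denominator of $\xi_p$ is a power of $p$. Let $J_p$ be the integer attached to $\xi_p$ by Lemma \ref{localLem}, and put $q_\xi=\prod p^{J_p}$. With the convention $G_{p,-1}=0$, the Chinese Remainder Theorem gives
\[
\widehat W_q(\xi):=\langle W_q\,e(\xi h)\rangle=\prod_p\big(G_{p,j_p}(\xi_p)-G_{p,j_p-1}(\xi_p)\big)\ .
\]
This vanishes unless $q$ divides $q_\xi$.

\begin{Lemma}\label{circleLem}
There is $\varepsilon>0$, depending on $h$ and $\gamma$, such that the following holds for large $N$ and $Q=N^\varepsilon$. Let $\rho>0$, let $\psi:\mathbb{N}\to[0,1]$ satisfy $\psi(1)=1$, and put
\[
\mathfrak{S}(\xi)=\sum_{q\le Q}\psi(q)\widehat W_q(\xi)\ .
\]
Suppose that each rational $\xi$ of denominator at most $N$ satisfies $|\mathfrak{S}(\xi)|\le\rho$ or $|\arg\mathfrak{S}(\xi)|\le\pi/4$. Then the left-hand side of (\ref{upperEq}) is at most $C(\rho+1/Q)$ for some $T\in\mathcal{T}_N$.
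\end{Lemma}

\noindent{\bf Proof:}
Let $M=N^{1/(2d)}$ and $R=M^{1/4}$, and define
\[
S(\theta)=\frac1M\sum_{q\le Q}\psi(q)\sum_{\substack{1\le n\le M\log M\\ h(n)\ge1}}W_q(n)\,e^{-(n/M)^d}e(\theta h(n))\ .
\]
Its frequencies lie in $H\cap[1,N]$. Let $h_\infty$ be the leading coefficient of $h$. By Dirichlet's theorem, $|h_\infty\theta-a/r|\le R/(rM^d)$ for a reduced fraction with $r\le M^d/R$.

Suppose $r>R$. Weyl's inequality~\cite[Lemma 2.4]{Vaughan} bounds $\sum_{n\le x}e(\theta h(n)+\lambda n)$ by $O(M^{1-2^{-d-2}})$, uniformly in $\lambda$ and in $x\le M\log M$. Expanding $W_q$ in characters and summing by parts, we get $S(\theta)=O(Q^{2\kappa+1}M^{-2^{-d-2}})$.

Suppose $r\le R$. Write $\theta=\xi+\beta$ with $\xi=a/(h_\infty r)$, and put $z=1-2\pi i\beta h_\infty M^d$, so that $z=O(R)$. In the inner sum, we replace $e(\beta h(n))$ by $e(\beta h_\infty n^d)$ and extend the range to all $n\ge1$. The error is $O(q^\kappa R)$. The partial sums of $W_q\,e(\xi h)-\widehat W_q(\xi)$ are $O(q^{2\kappa}R)$ by periodicity, and $\exp(-z(x/M)^d)$ has total variation $O(R)$ on $[0,\infty)$. Summation by parts gives
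\[
S(\theta)=\Gamma(1+1/d)\,z^{-1/d}\,\mathfrak{S}(\xi)+O(Q^{2\kappa+1}M^{-1/2})\ .
\]
Here $|z^{-1/d}|\le1$ and $|\arg z^{-1/d}|\le\pi/4$.

For $\varepsilon$ small, it follows that $\Re S+C(\rho+1/Q)\ge0$ everywhere. Also $S(0)\ge1/2$, because $\mathfrak{S}(0)=1$. Dividing this nonnegative function by its value at $0$ gives $T\in\mathcal{T}_N$ with $a_0\le C(\rho+1/Q)$. Finally, $\sum|a_l|l^{-\gamma}=O(Q^{\kappa+1}M^{-\min(\gamma,1/2)})$, which is $O(1/Q)$ for $\varepsilon$ small. \qed

\medskip
It remains to choose $\psi$. We first consider multiplicative functions of the form
\[
\psi(p^j)=p^{-(b_{p,1}+\cdots+b_{p,j})}\ ,\qquad0\le b_{p,j}\le\frac1{4\kappa}\ .
\]
If $q_\xi\le Q$, the truncation has no effect, and Abel summation at each prime gives
\begin{equation}\label{prodEq}
\mathfrak{S}(\xi)=\psi(q_\xi)\prod_{p|q_\xi}(1+E_p)\ ,\qquad E_p=\sum_{0\le j<J_p}\frac{\psi(p^j)-\psi(p^{j+1})}{\psi(p^{J_p})}\,G_{p,j}(\xi_p)\ .
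\end{equation}
For $0\le b\le1/(4\kappa)$, splitting the sum at $i=\kappa$ shows that $\sum_{i\ge1}p^{bi-\max(1/2,i/\kappa)}\le Cp^{\kappa b-1/2}$. Hence (\ref{towerEq}) yields
\begin{equation}\label{EpEq}
|E_p|\le C\,b\,p^{\kappa b-1/2}\log p\ ,
\end{equation}
provided $b_{p,j}\le b$ for $j_0<j\le J_p$, where $j_0$ is the index of the first nonzero term of $E_p$. Similarly, if all the $b_{p,j}$ are at most $b$, then for every rational $\xi$
\begin{equation}\label{absEq}
|\mathfrak{S}(\xi)|\le\sum_q\psi(q)|\widehat W_q(\xi)|\le\psi(q_\xi)\prod_{p|q_\xi}(1+Cp^{\kappa b-1/2})\ .
\end{equation}
We will also use that $|\arg(1+E)|\le\frac\pi2|E|$ for $|E|<1$.

\medskip\noindent{\bf Case (a).}
Take $b_{p,1}=0$ and $b_{p,j}=\eta$ for $j\ge2$, where $\eta>0$ is a small constant. By (\ref{EpEq}), $|E_p|\le C\eta$ for all $p$. For $p>p_0$ the number $E_p$ is real, since its term $j=0$ vanishes. So for $\eta$ small enough, $|\arg\mathfrak{S}(\xi)|\le\pi/4$ whenever $q_\xi\le Q$.

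Since $J_p\ne1$ for $p>p_0$, we have $\psi(q_\xi)\le Cq_\xi^{-\eta/2}$. Then (\ref{absEq}) gives $|\mathfrak{S}(\xi)|\le Cq_\xi^{-\eta/4}$. Lemma \ref{circleLem} applies with $\rho=CQ^{-\eta/4}$, which proves (\ref{upperEq}).

\medskip\noindent{\bf Case (b).}
Write $L=(\log N)^{2/3}$ and $s=\eta L^{-1/2}$, with $\eta>0$ a small constant. For $p>p_0$, take $b_{p,1}=0$ and $b_{p,2}=\eta$. Let all the other $b_{p,j}$ equal $s$. Let $q_0$ be the product of the primes dividing $q_\xi$. For large $N$ we have $\psi(q_\xi)\le Cq_0^{-\eta/2}q_\xi^{-s}$, and (\ref{absEq}) gives
\[
|\mathfrak{S}(\xi)|\le Cq_0^{-\eta/4}q_\xi^{-s}\ .
\]
As $s\log Q=\eta\varepsilon L$, this is at most $Ce^{-cL}$ unless $q_\xi\le Q$ and $\log q_0\le L$.

Assume these two inequalities. Suppose $p>p_0$. If $\xi_p$ has denominator $p$, then $E_p$ is real and $O(\eta)$, so $1+E_p>0$. If $\xi_p$ has a larger denominator, the terms $j=0,1$ of $E_p$ vanish, and (\ref{EpEq}) holds with $b=s$. It also holds with $b=s$ for $p\le p_0$. Separating the primes $p\le L$ from the others, we obtain
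\[
|\arg\mathfrak{S}(\xi)|\le Cs\sum_{p|q_0}p^{\kappa s-1/2}\log p\le Cs\,L^{\kappa s}\Big(\sqrt L+\frac{\log q_0}{\sqrt L}\Big)\le C\eta\ .
\]
For $\eta$ small, Lemma \ref{circleLem} applies with $\rho=Ce^{-cL}$, which proves (\ref{upperEq}).

\medskip\noindent{\bf Case (c).}
Define $P$ by $P\log P=\eta\log Q$, with $\eta>0$ a small constant. Then $\sqrt P\log P\asymp L(N)$. Put $\beta_{p,j}=1$ if $p>P$, and
\[
\beta_{p,j}=\min\big(1,\,P^{-2}e^{j\sqrt{p/P}}\big)\qquad\text{if}\quad p\le P\ .
\]
Let $\varphi$ be the additive function with $\varphi(p^j)=(\beta_{p,1}+\cdots+\beta_{p,j})\log p$. Since $\beta_{p,j}=1$ for $j\ge2\sqrt{P/p}\,\log P$, we have $\varphi(q)\ge\log q-CP\log P$. We fix $\eta$ so that
\begin{equation}\label{phiEq}
\varphi(q)\ge P\log P\qquad\text{for}\quad q>Q\ .
\end{equation}

For $0\le s\le s_0=1/\log P$, consider $\psi_s=e^{-s\varphi}$, which corresponds to $b_{p,j}=s\beta_{p,j}$. We have $p^{\kappa s-1/2}\le C\min(p,P)^{-1/2}$. As $\beta_{p,j}$ is nondecreasing in $j$, (\ref{EpEq}) gives
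\[
|E_p|\le Cs\,\beta_{p,J_p}\min(p,P)^{-1/2}\log p\ .
\]
Let $p\le P$. If $J_p\le\sqrt{P/p}$, then $\beta_{p,J_p}\le eP^{-2}$. Otherwise, the last $\lceil\sqrt{P/p}\,\rceil$ of the numbers $\beta_{p,1},\ldots,\beta_{p,J_p}$ are at least $\beta_{p,J_p}/e$. In that case $\beta_{p,J_p}\,p^{-1/2}\log p\le e\,\varphi(p^{J_p})P^{-1/2}$. Writing $x=\varphi(q_\xi)$ and summing over all primes, we find
\begin{equation}\label{sumEq}
\sum_{p|q_\xi}|E_p|\le\tau s(x+1)\ ,\qquad\tau=C_1P^{-1/2}\ ,
\end{equation}
for some constant $C_1$.

We now average over $s$. Put $\alpha=1/(4\tau)$ and
\[
\Lambda(y)=\frac{\alpha}{s_0^\alpha}\int_0^{s_0}e^{-sy}s^{\alpha-1}\,ds\ ,\qquad\psi(q)=\Lambda(\varphi(q))\ .
\]
The function $(s_0y)^\alpha\Lambda(y)$ is increasing and bounded by $\Gamma(\alpha+1)\le\alpha^\alpha$. If $q_\xi\le Q$, then (\ref{prodEq}) and (\ref{sumEq}) give, for large $N$,
\[
|\mathfrak{S}(\xi)-\Lambda(x)|\le e^\tau\Lambda((1-\tau)x)-\Lambda(x)\le\big(e^\tau(1-\tau)^{-\alpha}-1\big)\Lambda(x)\le\tfrac12\Lambda(x)\ .
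\]
Thus $|\arg\mathfrak{S}(\xi)|\le\pi/4$.

If $q_\xi>Q$ and $\xi$ has denominator at most $N$, then $q_\xi\le N^2$ has $O(P)$ prime factors larger than $P$. The product in (\ref{absEq}) is then at most $e^{C\sqrt P}$. Using (\ref{phiEq}), we get
\[
|\mathfrak{S}(\xi)|\le e^{C\sqrt P}\Lambda(x)\le e^{C\sqrt P}(\alpha/P)^\alpha\le e^{-c\sqrt P\log P}\ .
\]
Lemma \ref{circleLem} completes the proof of (\ref{upperEq}). \qed

\section{Proof of the lower bounds in Theorem \ref{vdcThm}}

Let $T\in\mathcal{T}_N$. Nonnegativity gives $|a_l|\le2a_0$, hence $a_0\ge1/(2N+1)$. This settles case (a).

In the other cases, we may assume $0\le T\le1$. Indeed, if $T$ is largest at $\theta_0$, then $(T(\theta_0+\theta)+T(\theta_0-\theta))/(2T(\theta_0))$ belongs to $\mathcal{T}_N$, and its constant term is at most $a_0$.

Let $P$ be large. Let $\mathcal{P}$ be the set of primes in $(P/2,P]$ for which $U_p$ is skew in case (b), or for which $V_p$ is skew in case (c). By Lemma \ref{primesLem}, $k=|\mathcal{P}|\asymp P/\log P$, and $U_p$ is skew for $p\in\mathcal{P}$ in both cases. We define odd functions $\chi_{p,v}$ on $\F_p$. For $v\ge1$, let $\chi_{p,v}={\bf 1}_{U_p}-{\bf 1}_{-U_p}$. Let $\chi_{p,0}=0$ in case (b), and $\chi_{p,0}={\bf 1}_{V_p}-{\bf 1}_{-V_p}$ in case (c). For some constant $C_2$ and all $a$,
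\begin{equation}\label{chiEq}
\Big|\sum_{x\in\F_p}\chi_{p,v}(x)e(ax/p)\Big|\le C_2\sqrt P\ .
\end{equation}
For $a=0$ the sum vanishes. For $a\ne0$ and $v\ge1$, the bound follows from Gauss sums, since $U_p$ is a union of cosets of a subgroup of bounded index. For $V_p$, note that the indicator of $h(\F_p)$ is a fixed linear combination of the functions $x\mapsto|h^{-1}(x)|^j$, $1\le j\le d$. Then apply (\ref{BombieriEq}) to the curves $h(x_1)=\cdots=h(x_j)$.

Put $B=\lceil2\log N/(k\log(P/2))\rceil$. For $1\le l\le N$, at most $k/2$ primes of $\mathcal{P}$ satisfy $v_p(l)\ge B$. Call a complex sequence $\zeta=(\zeta_v)_{v\ge0}$ \emph{admissible} if $\zeta_v=1$ for $v\ge B$, if
\[
\Re\zeta_0\ge0\ ,\qquad C_2\sqrt P\,|\Im\zeta_v|\le\Re(\zeta_{v+1}-\zeta_v)\quad(0\le v<B)\ ,
\]
and if moreover $\zeta_0=0$ in case (b). Define the polynomial
\[
\Phi(\zeta)=\sum_{l\in H,\ l\le N}a_l\prod_{p\in\mathcal{P}}\zeta_{v_p(l)}\ .
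\]

\begin{Lemma}\label{pdLem}
If $\zeta$ is admissible, then $0\le a_0+\Re\Phi(\zeta)\le1$. If it is also real, then $a_0+\Phi(\zeta)\ge\max(\zeta_0,\zeta_1/P)^k$.
\end{Lemma}

\noindent{\bf Proof:}
For $p\in\mathcal{P}$ and $n\in\Z$, let
\[
R_p(n)=\Re\zeta_0+\sum_{v<B}{\bf 1}_{p^v|n}\Big(\Re(\zeta_{v+1}-\zeta_v)\,{\bf 1}_{p^{v+1}|n}+i\,\Im\zeta_v\ \chi_{p,v}(n/p^v)\Big)\ .
\]
The expression in large parentheses is a function of $n/p^v$ modulo $p$. Its Fourier transform is real because $\chi_{p,v}$ is odd, and nonnegative by (\ref{chiEq}). Extension by zero from a subgroup preserves positive definiteness. So $R_p$ is positive definite, with $R_p(0)=1$. Hence $\prod_pR_p(n)=\int e(n\theta)\,d\mu(\theta)$ for a probability measure $\mu$.

By (\ref{digitEq}), $R_p(l)=\zeta_{v_p(l)}$ for $l\in H$. Thus $a_0+\Re\Phi(\zeta)=\int T\,d\mu$, which lies between $\mu(\{0\})$ and $1$. Finally, $\mu(\{0\})=\prod_p\langle R_p\rangle$, and $\langle R_p\rangle\ge\max(\zeta_0,\zeta_1/p)$ for real $\zeta$. \qed

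\medskip
Let $F(z)=1/(1+e^z)$. For complex $t$, set $\zeta_v(t)=F(t-v)$ for $v<B$ and $\zeta_v(t)=1$ for $v\ge B$, except that $\zeta_0(t)=0$ in case (b). In the strip $|\Im z|\le1$ we have $0<\Re F<1$. There, $-F'(z)=1/(4\cosh^2(z/2))$ has modulus and real part both comparable to $e^{-|\Re z|}$. Therefore
\[
|\Im F(z)|\le C\,|\Im z|\ \Re\big(F(z-1)-F(z)\big)\ ,
\]
and $\zeta(t)$ is admissible for $|\Im t|<cP^{-1/2}$. In this strip $u(t)=a_0+\Re\Phi(\zeta(t))$ is harmonic and nonnegative. Harnack's inequality gives, for real $t_0<t_1$,
\begin{equation}\label{HarnackEq}
u(t_1)\ge u(t_0)\exp\big(-C\sqrt P\,(t_1-t_0)\big)\ .
\end{equation}

Take $t_0=-\log k$, so that $F(t_0-v)\ge(1+1/k)^{-1}$ for all $v\ge0$. By Lemma \ref{pdLem}, $u(t_0)\ge e^{-1}$ in case (c), and $u(t_0)\ge e^{-1}P^{-k}$ in case (b).

Take $t_1=B+A\log P$, with a constant $A\ge1$. Then $\zeta_v(t_1)\le P^{-A}$ for $v<B$. Multiply these $B$ entries by $\lambda P^A$, and call $\Psi(\lambda)$ the resulting value of $\Phi$. The modified sequence is real and admissible for $0\le\lambda\le1$, so $|\Psi|\le1$ on $[0,1]$. The polynomial $\Psi$ has degree at most $k$, so Bernstein's bound on the growth of polynomials gives $|\Psi|\le7^k$ on the unit circle. By the choice of $B$, it vanishes to order at least $k/2$ at the origin. The Schwarz Lemma now yields
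\[
|\Phi(\zeta(t_1))|=|\Psi(P^{-A})|\le7^kP^{-Ak/2}\le e^{-cAP}\ .
\]
Since $B\le1+C(\log N)/P$, inequality (\ref{HarnackEq}) becomes
\[
a_0\ge u(t_0)\exp\Big(-C\frac{\log N}{\sqrt P}-CA\sqrt P\log P\Big)-e^{-cAP}\ ,
\]
with $c,C$ independent of $A$.

In case (c), choose $P=\log N/\log\log N$ and $A=1$. The first term is at least $e^{-CL(N)}$, and the second is negligible in comparison.

In case (b), choose $P=(\log N)^{2/3}$. As $k\log P=O(P)$, the first term is at least $e^{-C_3P}$ for $N$ large in terms of $A$, where $C_3$ does not depend on $A$. Taking $A$ with $cA>C_3$ gives $a_0\ge e^{-CL(N)}$. This completes the proof of Theorem \ref{vdcThm}. \qed

\section{Proof of Theorem \ref{mainThm}}

\begin{Lemma}\label{varLem}
Under the hypothesis of Theorem \ref{mainThm}{\rm (i)}, if $N$ is large and $I$ is a set of $N$ consecutive indices, then
\[
\E\Big(\sum_{n\in I}X_n\Big)^2\le2KN^2e^{-cL(N)}\ .
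\]
\end{Lemma}

\noindent{\bf Proof:}
This is the generalized van der Corput inequality of~\cite[Chapter 2]{Montgomery}. Take $T$ as in (\ref{upperEq}). By the Fej\'er--Riesz theorem, $T=|Z|^2$ for a trigonometric polynomial $Z$ with frequencies in $[0,N]$. Let $Y(\theta)=\sum_{n\in I}X_ne(n\theta)$. Since $ZY$ has at most $2N$ terms and $|Z(0)|=1$, the Cauchy--Schwarz inequality gives $|Y(0)|^2\le2N\int_0^1T|Y|^2$. The expectation of the integral is at most $NK(a_0+\sum|a_l|l^{-\gamma})$. \qed

\medskip
We now follow~\cite{Abdesselam}. For $k\ge0$ and $i\ge1$, let $S_{k,i}$ be the sum of the $X_n$ over the dyadic block $(i-1)2^k<n\le i2^k$. Put $\rho_0=\rho_1=1$ and $\rho_k=e^{-c_1L(2^k)}$ for $k\ge2$. Here $c_1=\min(c/4,1/8)$, with $c$ from Lemma \ref{varLem}. Then
\[
\sum_{k,i}\E\left(\frac{S_{k,i}}{2^k\rho_k\,i^{3/4}}\right)^2<\infty\ .
\]
So there is an almost surely finite $\Xi$ with $|S_{k,i}|\le\Xi\,2^k\rho_k\,i^{3/4}$ for all $k,i$. The binary expansion of $N$ splits $\{1,\ldots,N\}$ into dyadic blocks of distinct lengths, each with $i\le N/2^k$. Hence
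\[
|A_N|\le\Xi\sum_{2^k\le N}\rho_k\,(2^k/N)^{1/4}\ .
\]
The sequence $\rho_k2^{k/8}$ is eventually nondecreasing, so the sum is $O(e^{-c_1L(N)})$. This proves (i).

For (ii), we use the duality theorem of Ruzsa and Montgomery, as stated in~\cite[Section 2]{Slijepcevic}. It says that $\delta(N)$ is the supremum of $\mu(\{0\})$ over the probability measures $\mu$ on $\mathbb{R}/\Z$ whose Fourier coefficients vanish on $H\cap[1,N]$. For $k\ge1$, choose such a measure $\mu_k$ for $N=2^k$, symmetric and with $\mu_k(\{0\})\ge\delta(2^k)/2$. The function
\[
R(l)=\sum_{k\ge1}k^{-2}\,\widehat\mu_k(l)\,\max(0,1-|l|2^{-k})
\]
is real and positive definite, and it vanishes on $H$. Let $(X_n)$ be the centered stationary Gaussian sequence with covariance $R$. Since $\widehat\mu_k-\mu_k(\{0\})$ is positive definite, we have for $N=2^k$
\[
\E A_N^2\ge\frac{\mu_k(\{0\})}{k^2N^2}\sum_{m,n\le N}\Big(1-\frac{|m-n|}N\Big)\ge\frac{\delta(N)}{4k^2}\ .
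\]
As $A_N$ is Gaussian, the event $|A_N|\le\frac12k^{-3}\sqrt{\delta(N)}$ has probability at most $k^{-2}$. The Borel--Cantelli Lemma and Theorem \ref{vdcThm} give (ii). \qed

\medskip
We close with the example announced in the introduction. It reflects Ruzsa's lower bound $c/\log N$ for cosine polynomials with square frequencies and nonnegative coefficients, quoted in~\cite{Slijepcevic}. For $k\ge1$, let $P=C_4k^2$. Choose $p$ uniformly among the primes congruent to $1$ modulo $4$ in $(P,2P]$, and then choose $a$ uniformly among the nonresidues modulo $p$. Let $l<2^k$ be a positive square. The probability that $p$ divides $l$ is $O(k/P)$. If it does not, the mean over $a$ of $\cos(2\pi al/p)$ is $-1/(\sqrt p-1)$. So for $C_4$ large, $\E\cos(2\pi al/p)\le-c/k$.

Let $\theta_k$ equal $0$ with probability $c/(k+c)$, and $a/p$ otherwise. Let $\phi_k$ be uniform on $[0,1]$, and make all these choices independently. Put $X_1=0$ and $X_n=\cos2\pi(n\theta_k+\phi_k)$ for $2^k\le n<2^{k+1}$. These variables are centered and bounded, and $\E X_mX_n\le0$ whenever $|m-n|$ is a positive square. However, by the second Borel--Cantelli Lemma, the sequence is almost surely constant and at least $1/2$ on infinitely many of these blocks. Thus $A_N$ does not tend to zero.

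\end{document}
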